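# HOW MUCH YOU MUST GIVE UP WHEN YOU DON'T KNOW WHAT WENT WRONG

Claude

*Autonomous unpublished manuscript*

**Abstract:** A failed prediction usually refutes a conjunction of hypotheses without saying which of them is false. To stay consistent you must give something up, and it may be something true. How much must go before the truth is found? Suppose that there are finitely many hypotheses, that any false conjunction may be refuted at any time, and that each false hypothesis is exposed eventually. You may suspend judgment on whatever you please, and you may toss coins that nature cannot see. I show, for every class of possible truths, that the least worst-case expected number of hypotheses ever given up equals the least squared Gaussian width of a cover of the class, up to a factor polylogarithmic in that number. It follows that every consistent strategy is matched, within such a factor, by an Ockham strategy that obeys a random ranking drawn before any evidence arrives. A recursive version of the formula handles repeated retractions. When at most $k$ of $n$ hypotheses are false, the unavoidable loss is $k^2\ln(1+n/k^2)$, up to constants. So nearly everything can be kept if $k$ is much smaller than $\sqrt n$, and nearly everything can be lost if $k$ is much larger.

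## 1 THE BLAME PUZZLE

Kelly [12] explains Ockham's razor by showing that it minimizes retractions, and their delays, on the way to the truth. His main example is a device that emits marbles, each of which refutes the simplest theory and singles out its successor. In one variant the marbles have two colors, and a rumble announces that a marble is coming without revealing which. Kelly recommends suspending judgment. He closes by proposing that one charge for the amount of content retracted, and he suggests that the best response to the rumble would then be to retreat to "one black or one white".

The rumble is the normal condition of science. As Duhem [9] observed, an experiment tests a theory together with many auxiliary hypotheses, and a failure does not say where the blame lies. Quine [15] concluded that any belief at all may have to be revised. Now suspension of judgment is expensive, for to suspend judgment on every suspect may be to abandon most of what you believe. But to blame a single suspect is to risk being wrong again and again. Is there a policy that keeps the damage small? If so, does it have anything to do with simplicity?

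The existing accounts leave these questions open. Theories of belief revision [1] and of diagnosis [16] describe the acceptable ways to restore consistency at a given moment. They do not bound the losses that accumulate over time. Later versions of Kelly's theorem admit random strategies [13] and general topological problems [10], but they concern reversals of whole answers, so that doubting one hypothesis and doubting a thousand count alike. Lu [14] shows that a fixed preference suffices for eventually correct prediction whenever anything does, but does not minimize revisions.

The closest mathematical relative is the online set cover problem. If $k$ of $n$ hypotheses are false, and only $m$ conjunctions, known in advance, can be refuted, then the algorithm of Alon et al. [2] gives up $O(k\log m\log n)$ hypotheses. When any conjunction can be refuted, $m$ is about $2^n$ and that bound says nothing. Nor does it reflect any structure in the possible truths beyond the number $k$.

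Finally, statistical learning theory has its own measures of simplicity, which apply to classes of hypotheses [17]. One of them, *Gaussian width*, measures how well the best member of a class fits pure noise [4]. Kelly sets the overfitting tradition aside, because it concerns prediction from small samples rather than discovery of the true theory.

It is shown below that Gaussian width nonetheless governs Duhem's problem, in which there is neither noise nor prediction. It must be applied to the best *cover* of the possible truths. So applied, it determines the unavoidable loss for every class of possibilities, up to a polylogarithmic factor that does not depend on the number of hypotheses. To my knowledge, no such characterization has been given before, in learning theory or in the theory of online covering.

## 2 THE BREAKER PANEL

Suppose that the main breaker in your house keeps tripping. Some appliances are faulty, the electrician will identify them eventually, and meanwhile you want to disturb as few as possible.

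You could switch off everything that might be responsible. That works at once and leaves you in the dark. You could unplug as few appliances as would account for the trouble so far. That is cheap each time, but you may have to do it very often. Or you could switch off a whole room. You would then disconnect more than you believe to be faulty, but the one decision would cover many possible faults.

A good plan therefore has two parts: a list of regions, one of which is sure to contain all the faults, and an order in which to try them. Large regions are costly to try, and small regions are numerous. Gaussian width balances the two costs. The main result says that no plan, however cleverly it adapts to the evidence, does much better than the best list tried in a suitable random order.

## 3 ILLUSTRATION: RUMBLING MARBLES

Let the marbles come in $n$ colors, and let hypothesis $i$ say that no marble of color $i$ will ever appear. You begin by affirming all $n$ hypotheses. A rumble tells you that a marble is coming and that its color lies in a certain set.

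Suppose that only one color will appear, and that the first rumble is compatible with every color. If you retreat to the disjunction of the simplest answers, you give up all $n$ hypotheses. If you blame one color by a deterministic rule, the next rumble can point to the colors you have not yet blamed, and so on. Again you give up all $n$.

Suppose instead that you rank the colors at random and always blame the highest-ranked color that accounts for all the rumbles. When one of $j$ remaining suspects is cleared, the chance that it is yours is $1/j$. So you expect to give up at most
$$H_n=1+\tfrac12+\dots+\tfrac1n$$
hypotheses. This calculation is familiar from online algorithms [5]. Your ranking carries no information about the truth, yet it reduces your loss from $n$ to about $\ln n$.

With $k$ false hypotheses, one might expect a loss of about $k\ln n$. That is too optimistic. Nature can keep exponentially many explanations of size $k$ alive and refute them in random order. For small $k$, you must then change explanations on the order of $k\ln n$ times, and most changes cost on the order of $k$ hypotheses that you had never doubted. The loss is quadratic in $k$, which is why it becomes comparable to $n$ when $k$ reaches $\sqrt n$.

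## 4 GENERALIZING THE ARGUMENT

Counting false hypotheses is too crude in general. Suppose that there are $m$ instruments, each with $s$ hypotheses of its own, and that the faults are confined to one instrument. Then as many as $s$ hypotheses may be false. But you can doubt one whole instrument at a time, in random order, and expect to lose at most $sH_m$.

The general recipe is as follows. Choose a family of sets such that every possible set of false hypotheses lies within one of them. Give each hypothesis an independent normal score. Among the chosen sets that account for the evidence, doubt the one with the highest total score. This is the perturbed-leader idea of Kalai and Vempala [11]. The use of width as a budget for movement comes from work on nested convex bodies [7], where the mean of such a random choice is the Steiner point. Integration by parts shows that the expected loss is at most a constant times the squared width of the family.

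The converse is the difficult part. It is not enough for nature to force you through a series of very different explanations, since a new explanation costs nothing if it can be assembled from pieces of old ones. Nature must make everything you have already given up useless. If the explanations cluster, she must refute whole clusters before you can profit from doubting them wholesale, and there may be overlapping clusters at every scale.

The proof sorts an arbitrary class into a tree of subclasses. Within each, almost no member overlaps any given small set much more than the average member does. Nature prunes the tree on many time scales at once, with finer levels pruned more often. Either she forces a large loss, or some small set overlaps substantially with many possible truths. Such sets can be collected and combined into a cover of small width.

## 5 DUHEM PROBLEMS DEFINED

Let $I$ be a finite set of $n\ge1$ *hypotheses*. A *conflict* is a non-empty subset of $I$. It reports that not all of its members are true. At each stage $t=1,2,\dots$, the input is a possibly empty set of conflicts. A subset of $I$ *explains* some inputs if it meets every conflict in them.

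Hypothesis $i$ is *exposed* once the conflict $\{i\}$ has appeared. A stage is *quiet* if the set of hypotheses exposed so far explains the inputs so far. Stage $0$ is quiet. A *world* is an infinite input sequence that is explained by the set $F$ of hypotheses ever exposed in it. Call $F$ the *fault* of the world. The question is what the fault is, so this is an empirical problem in the sense of [12]. In every world, all sufficiently late stages are quiet.

A *strategy* maps the inputs through stage $t$, together with a random seed, measurably to a set $D_t\subseteq I$. The scientist affirms the hypotheses outside $D_t$. She may deny the others or merely suspend judgment on them. Let $D_0=\varnothing$. A *solution* is a strategy such that, in each world, $D_t$ is eventually equal to the fault with probability one.

**Restriction 1 (consistency)** *Only strategies for which $D_t$ always explains the inputs through stage $t$ are considered.*

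Without this restriction, one could simply go on affirming a refuted conjunction until the culprit is exposed.

**Restriction 2 (private coins)** *The world does not depend on the scientist's seed. Expectations are taken over the seed, in a fixed world.*

The *loss* of a strategy in a world is $|\bigcup_t D_t|$, the number of hypotheses given up at least once. Its *total retractions* are $\sum_t|D_t\setminus D_{t-1}|$, which charges again for a hypothesis that is reinstated and then given up anew.

For a class $\mathcal F$ of subsets of $I$, let $U(\mathcal F)$ be the infimum, over strategies, of the worst-case expected loss over worlds whose fault is in $\mathcal F$. Let $V(\mathcal F)$ be the infimum, over solutions, of the worst-case expected total retractions over those worlds. Both are $0$ for the empty class. Restricting $U$ to solutions would change nothing: every explanation includes the exposed set, so one can output the exposed set at quiet stages at no extra loss.

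## 6 WIDTH AND OCKHAM STRATEGIES

Let $g_i$, for $i\in I$, be independent standard normal variables. The *score* of a set $G$ is $g(G)=\sum_{i\in G}g_i$. The *Gaussian width* of a family $\mathcal G$ is
$$w(\mathcal G)=\mathbb E\max_{G\in\mathcal G\cup\{\varnothing\}}g(G).$$
Say that $\mathcal G$ *covers* $\mathcal F$ if each member of $\mathcal F$ is a subset of some member of $\mathcal G$. Define
$$W(\mathcal F)=\min\{w(\mathcal G)^2:\mathcal G\text{ covers }\mathcal F\}.$$
This definition mentions no evidence, time, strategy, or prior probability. The minimum over covers matters. If $\mathcal F$ contains all subsets of $I$, then $w(\mathcal F)^2=n^2/2\pi$, whereas the cover $\{I\}$ has squared width $n/2\pi$.

A *complexity measure* is a function $c$ from subsets of $I$ to $[0,\infty]$ such that
$$W(\{F:c(F)\le r\})\le r\qquad\text{for each real }r\ge0.$$
So you have some freedom in what you call simple, but the things you call simple must jointly have a narrow cover.

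An *Ockham strategy* for $c$ is constructed as follows. For each $r=\frac18,\frac14,\frac12,1,2,\dots$, choose a cover $\mathcal G_r$ of $\{F:c(F)\le r\}$ with $w(\mathcal G_r)^2\le r$. Draw the scores once, before inquiry begins. At each stage, find the least $r$ such that $\mathcal G_r$ contains an explanation, and let the *favorite* be the highest-scoring explanation in $\mathcal G_r$. If there is no such $r$, let the favorite be $I$. Output the exposed set at quiet stages and the favorite at all others.

Thus the ranking is fixed in advance. Evidence only strikes candidates from it.

## 7 THE MAIN RESULTS

Restrictions 1 and 2 are in force throughout, and the proofs are in the appendix. Write
$$\Lambda(x)=K\,(\ln(e+x))^{10},$$
where $K$ is a sufficiently large absolute constant. The principal result is that width determines loss.

**Proposition 1 (loss is width)** *For every class $\mathcal F$,*
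$$\tfrac1{15}\,U(\mathcal F)\ \le\ W(\mathcal F)\ \le\ U(\mathcal F)\,\Lambda(U(\mathcal F)).$$

It follows that a fixed bias is nearly as good as anything else. Let $L_\sigma(F)$ be the worst-case expected loss of strategy $\sigma$ over worlds with fault $F$.

**Proposition 2 (every strategy is nearly matched by an Ockham strategy)**

1. *If $\sigma$ is an Ockham strategy for $c$, then $\sigma$ is a solution and $L_\sigma(F)\le60\,c(F)$ for each $F$.*
2. *If $\sigma$ is any strategy, then $c(F)=L_\sigma(F)\,\Lambda(L_\sigma(F))$ is a complexity measure.*

So every strategy's guarantees define a notion of simplicity, and the Ockham strategy for that notion comes within a polylogarithmic factor of those guarantees at every fault. No complexity classes have to be chosen for this comparison. If they are given, a single strategy serves them all.

**Corollary 3 (all classes at once)** *For any classes $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$, there is an Ockham strategy whose worst-case expected loss over $\mathcal F_k$ is at most $60\,U(\mathcal F_k)\,\Lambda(U(\mathcal F_k))$, for each $k$.*

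Next, consider repeated retractions. At a quiet stage, nature can wait until a solution reinstates all the unexposed hypotheses and then start a new crisis. This is Kelly's forcing argument, except that each step now has a price. Let $\mathcal F$ be non-empty and closed under subsets. For $E\in\mathcal F$, define by downward recursion
$$\Psi(E)=\max_{\mathcal A}\Big[W(\mathcal A-E)+\min_{A\in\mathcal A}\Psi(A)\Big].$$
Here $\mathcal A$ ranges over the non-empty families of proper supersets of $E$ in $\mathcal F$, and $\mathcal A-E=\{A\setminus E:A\in\mathcal A\}$. If there are no such supersets, let $\Psi(E)=0$.

**Proposition 4 (total retracted content)** *If $\mathcal F$ is non-empty and closed under subsets, then*
$$\tfrac1{60}\,V(\mathcal F)\ \le\ \Psi(\varnothing)\ \le\ V(\mathcal F)\,\Lambda(V(\mathcal F)).$$

For the classes of section 3, the loss can be found up to constants. Let $U_n(k)$ be $U(\{F:|F|\le k\})$.

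**Proposition 5 (square root law)** *There is an absolute constant $c_0>0$ such that, for $1\le k\le n$,*
$$c_0\,k^2\ln(1+n/k^2)\ \le\ U_n(k)\ \le\ k+k^2\ln(1+n/k^2).$$
*Moreover, $U_n(k)\ge n(1-12\sqrt n/k)$. One solution achieves $U_n(k)$ within an absolute constant factor for all $k$ at once.*

This gives Quine's holism a threshold. If $k/\sqrt n\to0$, you can expect to keep all but a vanishing fraction of your hypotheses throughout inquiry. If $k/\sqrt n\to\infty$, you can be made to give up all but a vanishing fraction, even when nearly all of them are true.

**Proposition 6 (three inefficient policies)**

1. *Each deterministic strategy has loss $n$ in some world with one false hypothesis.*
2. *So does each strategy that always gives up the union of the explanations of least size.*
3. *Let $1\le k\le n^{1/4}$. Each strategy, random or not, that always outputs an explanation of least size has worst-case expected loss at least $c_1k^3\ln n$ over faults of size at most $k$, where $c_1>0$ is absolute.*

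So the most literal razor, which always blames as few hypotheses as possible, is worse than the optimum by a factor of order at least $k$ in that range. The efficient solution of proposition 5 also prefers small explanations, but it ignores differences of size within a factor of two.

Finally, some logarithmic slack in proposition 1 is unavoidable.

**Proposition 7 (the factor is not constant)** *There are classes with arbitrarily large $U$ for which $W\ge c_2\,U\ln U/\ln\ln U$, where $c_2>0$ is absolute.*

## 8 CONCLUSION AND PROSPECTS

Kelly's explanation of Ockham's razor extends to evidence that does not say what went wrong. A bias fixed in advance keeps the loss of content near its minimum, for every class of possible truths, without being an indicator of the truth. But the advice changes. On the measure of content used here, ties should be broken by chance, since retreating to their disjunction can cost everything. And the relevant notion of complexity is a Gaussian width, so the retraction argument and the overfitting argument depend on the same geometrical quantity.

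The result is broader than Kelly's in the costs it counts, and it is less exact. It shows that Ockham strategies are nearly optimal. It does not show that they are the only such strategies, and it does not select a unique complexity measure.

Several questions remain. (1) The exponent $10$ is unlikely to be best, though proposition 7 shows that it cannot be less than $1$. (2) The upper bounds hold whatever conflicts are possible, but the lower bounds let nature present very many arbitrary conflicts. A formula for each restricted stock of experiments would be more informative. (3) The times of retractions have not been counted. (4) Neither has the computational cost of finding the favorite.

## 9 APPENDIX

The following standard facts are used (see [6]). If $g$ is a standard Gaussian vector and $f$ is Lipschitz, then $\mathbb E[f(g)\langle g,x\rangle]=\mathbb E\langle\nabla f(g),x\rangle$ (integration by parts) and $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|^2$ (Poincaré's inequality). The expected maximum of $N$ centered normal variables, each of variance at most $s$, is at most $\sqrt{2s\ln N}$. For independent standard normal variables it is at least an absolute constant times $\sqrt{\ln N}$.

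Since $\mathbb E\max(g(G),g(G'))=\sqrt{|G\triangle G'|/2\pi}$, we also have
$$|G\triangle G'|\le2\pi\,w(\mathcal G)^2\qquad\text{for }G,G'\in\mathcal G\cup\{\varnothing\}.\tag{1}$$

A *selector* for a family $\mathcal A$ is shown non-empty subfamilies $\mathcal A_0\supseteq\mathcal A_1\supseteq\cdots\supseteq\mathcal A_T$, one at a time, without knowing $T$. It chooses $Y_t\in\mathcal A_t$ on the basis of what it has seen and a random seed. Its loss is $|\bigcup_tY_t|$. Lemmas 8–12, which come last, do not depend on the propositions.

**Proof of proposition 1.** Let $\mathcal G$ be an optimal cover. Output the highest-scoring explanation in $\mathcal G$, or $I$ if there is none. In a world with fault in $\mathcal F$, the explanations in $\mathcal G$ form a decreasing sequence of non-empty families. So $U(\mathcal F)\le15\,W(\mathcal F)$ (by lemma 8).

For the other inequality, suppose that $\mathcal F$ has a non-empty member, since otherwise $W(\mathcal F)=0$. Then $U(\mathcal F)\ge1$. Choose an integer $u\ge16$ with $U(\mathcal F)<u\le16\,U(\mathcal F)$. Let
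$$\ell=\log_2u,\qquad\delta=1/(24\ell),\qquad m_j=K_12^j\ell^4,$$
where $K_1$ is the constant of lemma 12. Each member of $\mathcal F$ has size at most $u$. For each $k\le u$, the members of $\mathcal F$ have altogether at most $e^{u^2}$ subsets of size $k$ (by lemma 10).

Fix $k$ with $1\le k\le u$, and start with the family of all those $k$-element sets. While the family is non-empty, lemma 12 supplies a number $j<2\ell$ and a set $P$ of size at most $4u/2^j$ that shares at least $\delta k$ elements with at least a fraction $e^{-m_j}$ of its members. Call $P$ a *patch of type $j$*, delete those members, and repeat.

Each patch of type $j$ multiplies the size of the family by at most $\exp(-e^{-m_j})$. So at most $u^2e^{m_j}+1$ patches of type $j$ are produced. Pooling over $k$ gives at most $2u^3e^{m_j}\le e^{2m_j}$ patches of type $j$.

Now each non-empty subset of a member of $\mathcal F$ has at least a fraction $\delta$ of its elements in some patch. Let $\tau=\lceil24\ell^2\rceil$, so that $u(1-\delta)^\tau<1$. Applying the preceding observation repeatedly to the uncovered remainder shows that each member of $\mathcal F$ lies within a union of at most $\tau$ patches. Let $\mathcal G$ be the family of all such unions, including the empty one. Then $\mathcal G$ covers $\mathcal F$.

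Split each union into disjoint parts $Z_j$, where $Z_j$ consists of the elements that lie in one of its patches of type $j$ but in none of its patches of lower type. Then $|Z_j|\le4u\tau/2^j$. Also, $Z_j$ is determined by at most $\tau$ patches of type at most $j$, so the number of possibilities for it is at most
$$\big(1+(j+1)e^{2m_j}\big)^\tau\le e^{3\tau m_j}.$$
Maximizing the score of each part separately yields
$$w(\mathcal G)\le\sum_{0\le j<2\ell}\sqrt{2\cdot\frac{4u\tau}{2^j}\cdot3\tau m_j}=O\big(\ell\cdot\tau\ell^2\sqrt u\big)=O\big(\ell^5\sqrt u\big),$$
with absolute constants. So $W(\mathcal F)=O(u\ell^{10})$. ■

**Proof of proposition 2.** An Ockham strategy outputs the exposed set at quiet stages, so it is a solution. If the fault is empty, its loss is $0$. For the other faults, it suffices to show the following, since each output is a subset of the current favorite.

(∗) *If a non-empty set $F$ explains a fixed finite or infinite input sequence, then the union of the favorites along that sequence has expected size at most $60\,c(F)$.*

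Suppose that $c(F)$ is finite. By (1), $c(F)\ge W(\{F\})\ge1/2\pi>1/8$. So the least level $r^*\ge c(F)$ satisfies $r^*<2c(F)$. The family $\mathcal G_{r^*}$ contains a superset of $F$, so no higher level is used. The stages at which level $r$ is used depend only on the inputs, and the explanations in $\mathcal G_r$ decrease over those stages. So the favorites from level $r$ have a union of expected size at most $15r$ (by lemma 8). The sum over $r\le r^*$ is at most $30r^*\le60\,c(F)$. This proves part 1.

For part 2, given $r\ge0$, let $x\ge0$ solve $x\Lambda(x)=r$. Then $\{F:c(F)\le r\}=\{F:L_\sigma(F)\le x\}$. Strategy $\sigma$ shows that this class has $U\le x$. So it has $W\le x\Lambda(x)=r$ (by proposition 1). ■

**Proof of corollary 3.** Let $c(F)=W(\mathcal F_k)$ for the least $k$ such that $F\in\mathcal F_k$, and let $c(F)=\infty$ if there is no such $k$. A non-empty sublevel set $\{F:c(F)\le r\}$ is finite, so it is included in some $\mathcal F_k$ with $W(\mathcal F_k)\le r$. Since $W$ is monotone, $c$ is a complexity measure, and $c\le W(\mathcal F_k)$ on $\mathcal F_k$. Apply propositions 1 and 2. ■

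**Proof of proposition 4.** *Upper bound on $V$.* For $E\in\mathcal F$, let $c_E(A\setminus E)=\Psi(E)-\Psi(A)$ for each proper superset $A\in\mathcal F$ of $E$, and let $c_E$ be infinite elsewhere. If the family $\mathcal A$ of those $A$ with $\Psi(E)-\Psi(A)\le r$ is non-empty, the definition of $\Psi$ gives
$$W(\mathcal A-E)\le\Psi(E)-\min_{A\in\mathcal A}\Psi(A)\le r.$$
So $c_E$ is non-negative and is a complexity measure.

Output the exposed set at quiet stages. After a quiet stage with exposed set $E\in\mathcal F$, run an Ockham strategy for $c_E$ on the conflicts that miss $E$. Until the next quiet stage, output $E$ together with all the favorites of this run. If $E\notin\mathcal F$, output $I$ until the next quiet stage. This defines a solution.

In a world with fault in $\mathcal F$, consider successive quiet stages with exposed sets $E$ and $A$. If $A=E$, the stages are adjacent and nothing is retracted. Otherwise $A\setminus E$ explains the inputs of the run and is included in its last favorite. Each hypothesis retracted in this interval is retracted once and belongs to some favorite. By (∗), the expected number is at most $60(\Psi(E)-\Psi(A))$. These bounds sum to at most $60\,\Psi(\varnothing)$.

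*Lower bound on $V$.* Let $\sigma$ be a solution whose expected total retractions are at most $z$ in each world with fault in $\mathcal F$. I claim that each finite input sequence ending in a quiet stage with exposed set $E\in\mathcal F$ has extensions, compatible with a fault in $\mathcal F$, along which the expected further retractions are at least $\Psi(E)/\Lambda(z)$, less an arbitrarily small amount.

Argue by downward induction on $E$. The case $\Psi(E)=0$ is trivial. Otherwise let $\mathcal A$ attain the maximum defining $\Psi(E)$, and let $\varepsilon>0$. Continuing with empty inputs forever gives a world with fault $E$. So nature can wait until $\sigma$ outputs $E$ with probability at least $1-\varepsilon$.

From then on, the outputs $D_t\setminus E$ define a strategy for the hypotheses $I\setminus E$. Let $U'$ be the value of $U(\mathcal A-E)$ in that smaller problem. Some world of the smaller problem, with fault $A\setminus E$ for some $A\in\mathcal A$, gives expected loss at least $U'-\varepsilon$. Follow it until all of $A\setminus E$ is exposed and the expected loss is at least $U'-2\varepsilon$. The stage reached is quiet, its exposed set is $A$, and the expected retractions on the way are at least $U'-(n+2)\varepsilon$.

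Since $\varepsilon$ is arbitrary, $U'\le z$. A cover within $I\setminus E$ is also a cover within $I$, so $U'\ge W(\mathcal A-E)/\Lambda(z)$ (by proposition 1). The induction hypothesis for $A$ now proves the claim. Taking $E=\varnothing$ gives $\Psi(\varnothing)\le z\Lambda(z)$. Let $z$ decrease to $V(\mathcal F)$. ■

**Proof of proposition 5.** *Upper bound.* Let $a=\ln(1+n/k^2)$. Draw independent exponential variables $X_i$ of mean one, and call $i$ *capped* if $X_i\ge a$. Give each $k$-element set $G$ the score $\sum_{i\in G}\min(X_i,a)$. Output the capped hypotheses together with the highest-scoring $k$-element explanation, breaking ties by a fixed order. If there is no such explanation, output $I$.

Fix a world whose fault is included in a $k$-element set $Z$. As in lemma 8, we may suppose that the $k$-element sets are removed one at a time until only $Z$ remains. Consider the removal of $G$. Let $Y$ and $Y'$ be the leaders before and after, and let $f\ge0$ be the drop in the highest score. Then $Y'=Y$ unless $Y=G$.

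Almost surely, tied sets have the same uncapped members. So for $i\in G$, the derivative $\partial f/\partial X_i$ is almost surely the indicator that $i$ is an uncapped member of $Y\setminus Y'$. Integration by parts against the exponential density gives
$$\mathbb E\,\frac{\partial f}{\partial X_i}=\mathbb Ef-\mathbb E\big[f|_{X_i=0}\big]\le\mathbb Ef.$$
So the expected number of uncapped hypotheses that leave the leader at this step is at most $k\,\mathbb Ef$.

The highest score starts at no more than $ka$ and ends at the score of $Z$, whose mean is $k(1-e^{-a})$. Each hypothesis given up is capped, or belongs to $Z$, or leaves the leader at some step. So the expected loss is at most
$$ne^{-a}+k+k^2(a-1+e^{-a})=k+k^2a.$$

*Lower bounds.* Suppose that positive integers $N$, $T$, and $\rho\le n$ satisfy
$$T\le H_N/2\qquad\text{and}\qquad N^T\binom n\rho(\rho/n)^{kT}<1.\tag{2}$$
Form $N$ sets independently, each from $k$ uniform draws from $I$ with replacement. By (2) and a union bound, there is an outcome in which any $T$ entries of the list have a union of size greater than $\rho$. Delete the entries in random order. By lemma 10 and Chebyshev's inequality, a selector's choices include at least $T$ entries with probability at least $1-4/H_N$. Hence (by lemma 9),
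$$U_n(k)\ge\rho\,(1-4/H_N).\tag{3}$$

First suppose that $\alpha=\ln(n/k^2)\ge32$. Take $N=\lfloor e^{k\alpha/4}\rfloor$, $T=2\lfloor k\alpha/16\rfloor$, and $\rho=kT/2$. Then $H_N\ge k\alpha/4\ge8$, so $T\le H_N/2$. Also, $e\rho/n\le e\alpha e^{-\alpha}/16<e^{-\alpha/2}$. Therefore
$$\binom n\rho(\rho/n)^{2\rho}\le(e\rho/n)^\rho<e^{-\alpha kT/4}\le N^{-T}.$$
So (2) holds, and (3) gives $U_n(k)\ge k^2\alpha/64$.

Next suppose that $\alpha<32$. If $n\ge e^{32}$, apply the preceding case to $k'=\lfloor e^{-16}\sqrt n\rfloor\le k$, which gives $U_n(k)\ge e^{-32}n/8$. If $n<e^{32}$, the same bound follows from $U_n(k)\ge1$. Since $k^2\ln(1+n/k^2)\le n$, the first lower bound holds in all cases.

For the second, suppose that $k>12\sqrt n$, since otherwise there is nothing to prove. Let $\varepsilon=10\sqrt n/k$. Take $\rho=\lfloor(1-\varepsilon)n\rfloor$, $N=\lfloor e^{5\sqrt n}\rfloor$, and $T=\lceil\sqrt n\rceil$. Then $H_N\ge5\sqrt n\ge2T$, and the product in (2) is at most $2^ne^{-5\sqrt n\,T}<1$. So (3) gives
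$$U_n(k)\ge n-\varepsilon n-1-\sqrt n\ge n-12n^{3/2}/k.$$

*All $k$ at once.* Output the exposed set at quiet stages. At other stages, use the strategy above for the least power of two $\kappa<\sqrt n$ such that a $\kappa$-element explanation exists, and output $I$ if there is none.

Let $\kappa$ be the least power of two that is at least $k$. If $\kappa\ge\sqrt n$, then the loss is at most $n=O(k^2\ln(1+n/k^2))$. Otherwise only the sizes $\kappa/2^j$ are used on faults of size at most $k$, and
$$\ln(1+4^jn/\kappa^2)\le(2j+1)\ln(1+n/\kappa^2).$$
So the upper bounds for these sizes sum to $O(\kappa^2\ln(1+n/\kappa^2))=O(k^2\ln(1+n/k^2))$. ■

**Proof of proposition 6.** For part 1, present at each stage the conflict consisting of all hypotheses not yet given up, as long as there are any. These conflicts strictly decrease, so everything is given up eventually. Any member of the last conflict can then be exposed as the only false hypothesis. For part 2, present the conflict $I$ and then expose one hypothesis.

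For part 3, choose disjoint blocks $I_1,\dots,I_k$ of size $m=\lfloor n/k\rfloor$. Nature keeps a decreasing family of live sets and presents all conflicts that meet every live set. As in lemma 9, the explanations are exactly the supersets of live sets. During period $j$, the live sets are some of the $j$-element subsets of $I_j$, together with all $i$-element subsets of $I_i$ for each $i>j$.

With the earlier periods fixed, the strategy acts in period $j$ as a selector for the $j$-element subsets of $I_j$. Some sequence gives this selector expected loss at least $U_m(j)/2$. For otherwise, showing it the $j$-element explanations at each stage would yield a strategy on $I_j$ that beats $U_m(j)$. Use that sequence in period $j$. After period $k$, expose a live set as the fault.

The blocks are disjoint and $m/k^2\ge n^{1/4}/2$. So the expected loss is at least $\frac{c_0}2\sum_{j\le k}j^2\ln(1+n^{1/4}/2)$ (by proposition 5), which has the required order. ■

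**Proof of proposition 7.** Let $k$ be large, let $n=\lceil k^2\ln k\rceil$, and let $\mathcal F$ consist of the sets of size at most $k$. Then $U(\mathcal F)$ has order $k^2\ln\ln k$ (by proposition 5). It suffices to show that each cover $\mathcal G$ has squared width at least a constant times $k^2\ln k$.

If some member of $\mathcal G$ has more than $n/4$ elements, this follows from (1). Otherwise, let $F$ index the $k$ largest coordinates of $g$, and let $G(F)$ be the first member of $\mathcal G$ that includes $F$. The sum of the coordinates is independent of their order. So by symmetry, $\mathbb E[g_i\mid F]$ equals some constant $\beta$ for $i\in F$ and equals $-\beta k/(n-k)$ for $i\notin F$. Choosing the largest coordinate from each of $k$ disjoint blocks shows that $\beta$ is at least a constant times $\sqrt{\ln k}$. Finally,
$$w(\mathcal G)\ge\mathbb E\,g(G(F))\ge\beta k\Big(1-\frac{n/4}{n-k}\Big)\ge\beta k/2.\qquad■$$

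**Lemma 8 (Gaussian ranking)** *Fix a decreasing sequence of non-empty subfamilies of $\mathcal G$. The union of their highest-scoring members has expected size at most $15\,w(\mathcal G)^2$.*

*Proof.* Write $w=w(\mathcal G)$. Inserting further families can only enlarge the union. So suppose that the sequence starts with $\mathcal G$, loses one member at each step, and ends with $\{Z\}$. Represent each set $G$ by the vector $1_G-1_Z$.

Let $h_s$ be the maximum of $\langle g,x\rangle$ over the vectors $x$ of the $s$th family. Let $y_s$ be the maximizer, which is almost surely unique and equal to $\nabla h_s$. At the end of the sequence both vanish.

Let $x$ be the vector removed at step $s$, and let $f_s=h_s-h_{s+1}\ge0$. Unless $y_s=x$, we have $f_s=0$ and $y_{s+1}=y_s$. So integration by parts gives
$$\mathbb E[f_sh_s]=\mathbb E[f_s\langle g,x\rangle]=\mathbb E\langle y_s-y_{s+1},x\rangle=\mathbb E\langle y_s-y_{s+1},y_s\rangle.$$
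Doubling both sides, this says that
$$\mathbb E\big[h_s^2-h_{s+1}^2+f_s^2\big]=\mathbb E\big[\|y_s\|^2-\|y_{s+1}\|^2+\|y_s-y_{s+1}\|^2\big].$$
Sum over $s$. Since the $f_s$ are non-negative and sum to $h_0$, we obtain
$$\sum_s\mathbb E\|y_s-y_{s+1}\|^2\le2\,\mathbb Eh_0^2-\mathbb E\|y_0\|^2.$$
Now $0\le\mathbb Eh_0\le w$, so Poincaré's inequality gives $\mathbb Eh_0^2\le w^2+\mathbb E\|y_0\|^2$. By (1), the sum is therefore at most $(2+2\pi)w^2$.

The quantity $\|y_s-y_{s+1}\|^2$ counts the hypotheses that enter or leave the leader at step $s$. Each element of the union either leaves at some step or belongs to $Z$, and $|Z|\le2\pi w^2$ by (1). Finally, $2+4\pi<15$. ■

**Lemma 9 (forcing)** *Let $u>U(\mathcal F)$, and let each member of $\mathcal A$ be a subset of a member of $\mathcal F$. Then some selector for $\mathcal A$ has expected loss at most $u$ on each sequence.*

*Proof.* Take a strategy whose worst-case expected loss over $\mathcal F$ is at most $u$. For each $A\in\mathcal A$, fix a superset $\phi(A)\in\mathcal F$. When shown $\mathcal A_t$, present to the strategy all conflicts that meet $\phi(A)$ for every $A\in\mathcal A_t$.

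Its output $D$ includes $\phi(A)$ for some $A\in\mathcal A_t$. For otherwise $I\setminus D$ would be one of the conflicts presented, and $D$ would not meet it. Select the first such $A$. For any $A\in\mathcal A_T$, the inputs presented extend to a world with fault $\phi(A)$, so the strategy's bound applies. ■

**Lemma 10 (random order)**

1. *Take a list of $N$ sets, with repetitions allowed. Delete its entries in uniformly random order until one remains, and show a selector the remaining sets at each step. Then the sets it chooses occupy at least $Q$ entries of the list, where $Q$ has mean $H_N$ and variance at most $H_N$.*
2. *Let $u>U(\mathcal F)$. Then each member of $\mathcal F$ has size at most $u$, and $\bigcup\mathcal F$ has at most $e^{ur}$ subsets of size at most $r$, for each natural number $r$.*

*Proof.* Mark an entry that carries the selector's first choice. Whenever the marked entry is deleted, mark a remaining entry that carries its next choice. When $j\ge2$ entries remain, the marked one is deleted with probability $1/j$, whatever happened before. So the number $Q$ of entries ever marked is $1$ plus a sum of independent Bernoulli variables with means $1/2,\dots,1/N$. This proves part 1.

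For part 2, the loss in a world is at least the size of its fault. Let $N=|\bigcup\mathcal F|$. Applying part 1 and lemma 9 to the singleton subsets of $\bigcup\mathcal F$ gives $\ln(N+1)\le H_N\le u$. There are at most $(N+1)^r$ subsets of size at most $r$. ■

For the last two lemmas, fix $\mathcal F$ and an integer $u\ge16$ with $u>U(\mathcal F)$. Let
$$\ell=\log_2u,\qquad\delta=1/(24\ell),\qquad M=\lceil10^4\ell^3\rceil.$$
Fix $k$ with $1\le k\le u$. All families below are non-empty and consist of $k$-element subsets of members of $\mathcal F$.

Let $f_A(R)=|A\cap R|/k$, and let $f_{\mathcal B}(R)$ be the average of $f_A(R)$ over $A\in\mathcal B$. Call $R$ *small* if $R\subseteq\bigcup\mathcal F$ and $|R|\le8u$. Say that $\mathcal B$ is *$\theta$-regular* if, for each small $R$, at most a fraction $\theta$ of its members $A$ satisfy
$$f_A(R)>f_{\mathcal B}(R)+3\delta.$$
The next proof adapts the derivation of regularity lemmas from boosting [18]. Passing to a subfamily with no unusual concentrations is also the starting point of [3].

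**Lemma 11 (regular subfamilies)** *Let $0<\theta\le\delta$. Each family $\mathcal B$ has a $\theta$-regular subfamily of size at least $\theta^M|\mathcal B|$. Consequently, $\mathcal B$ has disjoint $\theta$-regular subfamilies, each of size at least $\theta^M|\mathcal B|/2$, that together contain at least half of its members.*

*Proof.* I use the exponential weights theorem [8, Theorem 2.2]. Suppose that each of $N$ slots receives a gain in each of $M$ rounds, and that the gains in each round lie in an interval of length one. Then there is a deterministic rule that chooses a distribution $p_t$ on the slots from the earlier gains, such that its total expected gain falls short of that of any fixed distribution by at most $\sqrt{(M/2)\ln N}$.

Take $N=8uM+1$. Then $\ln N\le7\ell\le2M\delta^2$, so the shortfall is at most $M\delta$.

Start with $\mathcal B_1=\mathcal B$. If $\mathcal B_t$ is not $\theta$-regular, let $R_t$ witness this. Assign an unused slot to each element of $R_t$ that does not yet have one. Let $\pi_t$ be the probability that $p_t$ gives to the slots of $R_t$.

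Case A: $\pi_t\le f_{\mathcal B_t}(R_t)+2\delta$. Let $s_t=1$, and let $\mathcal B_{t+1}$ consist of the members with $f_A(R_t)>\pi_t+\delta$. By the choice of $R_t$, they make up more than a fraction $\theta$ of $\mathcal B_t$.

Case B: $\pi_t>f_{\mathcal B_t}(R_t)+2\delta$. Let $s_t=-1$, and let $\mathcal B_{t+1}$ consist of the members with $f_A(R_t)<\pi_t-\delta$. They make up at least a fraction $\delta\ge\theta$. For otherwise the average would be at least $(1-\delta)(\pi_t-\delta)\ge\pi_t-2\delta$.

In either case, give gain $s_t$ to the slots of $R_t$ and gain $0$ to the others.

Suppose that this continues for $M$ rounds, and take $A\in\mathcal B_{M+1}$. Put mass $1/k$ on the slot of each element of $A$ that has one, and put the remaining mass on a slot that was never used. In round $t$, this distribution gains $s_tf_A(R_t)$, which exceeds $s_t\pi_t+\delta$. So the shortfall exceeds $M\delta$, a contradiction. Hence some $\mathcal B_t$ with $t\le M$ is $\theta$-regular, and it has the required size.

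For the second statement, remove regular subfamilies in this way until at most half of $\mathcal B$ remains. ■

**Lemma 12 (patches)** *There is an absolute constant $K_1\ge1$ with the following property. For each family $\mathcal A$, there are an integer $j$ with $0\le j<2\ell$ and a set $P$ with $|P|\le4u/2^j$, such that at least a fraction $\exp(-K_12^j\ell^4)$ of the members $A$ of $\mathcal A$ satisfy $f_A(P)\ge\delta$.*

*Proof.* Let $J$ be the least integer such that $k2^J>4u$. Then
$$k2^J\le8u,\qquad3\le J\le2\ell,\qquad6J\delta\le1/2.$$
Let $b=u^5$ and $\theta_j=b^{-2^{j+2}}$. Note that $\theta_j\le\delta$.

*Step 1: a tree of subfamilies.* Take a tree with levels $0,\dots,J$, in which each node at level $j-1$ has $b^{2^j}$ children. Level $j$ then has $N_j=b^{2^{j+1}-2}$ nodes.

Label the root with a $\theta_0$-regular subfamily of $\mathcal A$ of size at least $\theta_0^M|\mathcal A|$ (by lemma 11). Suppose that a node at level $j-1$ has label $\mathcal B$. If $j<J$, let the *pieces* of $\mathcal B$ be the disjoint $\theta_j$-regular subfamilies supplied by lemma 11. If $j=J$, let the pieces be the singleton subfamilies of $\mathcal B$. Label the node's children independently with pieces chosen with probability proportional to size. Write $f_v$ for the average $f_{\mathcal B}$ of the label $\mathcal B$ of node $v$.

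A label at level $j<J$ contains at least a fraction
$$2^{-j}(\theta_0\cdots\theta_j)^M\ge2^{-j}b^{-M2^{j+3}}$$
of $\mathcal A$. If $f_v(P)>2\delta$, then at least a fraction $\delta$ of the label of $v$ satisfies $f_A(P)\ge\delta$. Since $M\ln b=O(\ell^4)$, the lemma follows if this happens, in some possible labeling, at a level $j<J$ with $|P|\le4u/2^j$. So suppose for contradiction that, in each possible labeling,
$$f_v(P)\le2\delta\quad\text{whenever $v$ is at level $j<J$ and }|P|\le4u/2^j.\tag{4}$$

*Step 2: few nodes are exceptional.* Call a non-root node $v$ *$R$-exceptional* if
$$f_v(R)>f_{\text{parent of }v}(R)+4\delta.$$
Fix a small $R$ and a node at level $j$ whose parent has label $\mathcal B$. In any piece that would make the node exceptional, more than a fraction $\delta$ of the members satisfy $f_A(R)>f_{\mathcal B}(R)+3\delta$. Since $\mathcal B$ is $\theta_{j-1}$-regular, such pieces have total size at most $\theta_{j-1}|\mathcal B|/\delta$. All the pieces together have size at least $|\mathcal B|/2$.

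So if the labels are drawn one at a time, parents first, the conditional probability that a node at level $j$ is $R$-exceptional is at most
$$2\theta_{j-1}/\delta=48\ell\,b^{-2^{j+1}}\le1/N_j.$$
Hence the number $X_R$ of $R$-exceptional nodes in the whole tree satisfies
$$\mathbb E\,e^{X_R}\le\prod_{j=1}^J\Big(1+\frac{e-1}{N_j}\Big)^{N_j}\le e^{2J}\le e^{4\ell}.$$
There are at most $e^{8u^2}$ small sets (by lemma 10). So the probability that $X_R\ge9u^2$ for some small $R$ is at most $e^{4\ell-u^2}<1$. Fix a labeling in which $X_R<9u^2$ for every small $R$.

*Step 3: nature prunes the tree.* At time $0$, all nodes are retained. At each time $t=1,\dots,2^J-1$, nature *prunes* each level $j\ge1$ such that $2^{J-j}$ divides $t$. To prune level $j$ is to keep, for each node at level $j-1$, a uniformly random fraction $1/b$ of its currently retained children, using fresh randomness.

Level $j$ is pruned only $2^j-1$ times, so every non-leaf always has a retained child. Call a leaf *alive* if it and all its ancestors are retained. Let $\mathcal A_t$ consist of the sets that label the leaves alive after the pruning at time $t$. These families are non-empty and decreasing.

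Show them to the selector of lemma 9. Since the pruning is independent of its seed, its expected loss is at most $u$. Let $Y_t$ be its choices, and let $S_t=Y_0\cup\dots\cup Y_{t-1}$, with $S_0=\varnothing$. Each $S_t$ is small and is determined before the pruning at time $t$.

Call time $t\ge1$ *good* if no $S_t$-exceptional node at a level pruned at time $t$ is retained after that pruning. Given the past, there are fewer than $9u^2$ such nodes, and each is retained with probability at most $1/b$. So all times are good with probability at least
$$1-2^J\cdot9u^2/b\ge1-72/u^2\ge1/2.$$

*Step 4: each choice is at least half new.* Suppose that all times are good. Fix $t$, and let $v_0,\dots,v_J$ be the path to a leaf that is alive at time $t$ and labeled by $Y_t$. Let $t_j$ be the largest multiple of $2^{J-j}$ that does not exceed $t$, and let $R_j=S_{t_j}$. Then
$$\varnothing=R_0\subseteq R_1\subseteq\dots\subseteq R_J=S_t.$$
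Since $t_j-t_{j-1}\le2^{J-j}$,
$$|R_j\setminus R_{j-1}|\le k2^{J-j}\le4u/2^{j-1}.$$
For $j\ge1$, node $v_j$ is not $R_j$-exceptional. If $t_j=0$, that is because $R_j$ is empty. If $t_j\ge1$, it is because $v_j$ survived the pruning of level $j$ at the good time $t_j$. Using this and then (4),
$$
\begin{aligned}
f_{v_j}(R_j)&\le f_{v_{j-1}}(R_{j-1})+f_{v_{j-1}}(R_j\setminus R_{j-1})+4\delta\\
&\le f_{v_{j-1}}(R_{j-1})+6\delta.
\end{aligned}
$$
Summing over $j$ gives
$$|Y_t\cap S_t|/k=f_{v_J}(R_J)\le6J\delta\le1/2.$$
So each of the $2^J$ choices adds at least $k/2$ new hypotheses. The loss therefore exceeds $2u$ with probability at least $1/2$, and its expectation exceeds $u$. This contradicts step 3. ■
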